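# SignedGen: Debiasing Arbitrary Generative Modeling Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Luedtke and Fukumizu showed that counterfactual generative models can be learned doubly robustly by empirical risk minimization over a class of controlled entropy. We remove both restrictions. Our procedure, SignedGen, takes any algorithm designed for counterfactual data and runs it, as a black box, on confounded data. Its error is at most a constant times the error the algorithm would have had on a constant fraction of the counterfactuals, plus a doubly robust remainder and a parametric term. The guarantee covers score matching, velocity matching, cross-entropy, Hellinger distance and total variation. For the last two, it shows that the factual and oracle minimax risks agree in every dominated model, up to these terms and constant factors in the risk and sample size. The construction is computationally expensive, and we prove that every black-box construction must be.

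## 1 Introduction

Successful generative models rarely minimize an empirical risk over a small class. They are pretrained, fine-tuned by stochastic gradient descent and stopped early, and their accuracy may depend on each of these choices.

Suppose a hospital has such a pipeline, and it produces realistic images when trained on data from a randomized trial. The hospital now wants images of patients under a treatment that has only been assigned at physicians' discretion. It can replace the training objective by a debiased one, but the modified pipeline is a different algorithm and need not inherit the accuracy of the original. Can that accuracy always be recovered?

Formally, we observe independent copies of $Z=(X,A,Y)\sim P$, where $A=1$ marks the intervention of interest and $A=0$ its absence. Let $P_x$ be the law of $Y$ given $A=1,X=x$. Under the usual identifying conditions, the counterfactual outcome $Y^\star$ has law $\mathbb P=\int P_x\,P_X(dx)$. We have an estimate $\alpha$ of the inverse propensity $\alpha_P(x)=1/P(A=1\mid X=x)$ and an estimate $Q_x$ of $P_x$.

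The DoubleGen estimator $\theta_n$ of Luedtke & Fukumizu (2025, hereafter LF) minimizes a doubly robust empirical risk over a class $\Theta$. Their main result, Thm. 1, bounds its generalization error (excess risk under $\mathbb P$) by

$$
\mathcal G(\theta_n)\lesssim \inf_{\theta\in\Theta}\mathcal G(\theta)+\delta_n^2+s/n+\|\alpha-\alpha_P\|_{L^2(P_X)}^2\,d_\Psi^2 \tag{1}
$$

with probability (w.p.) at least $1-e^{-s}$. Here $\delta_n$ is determined by a uniform entropy integral. In all their applications, $d_\Psi^2=\operatorname{ess\,sup}_x\chi^2(Q_x\|P_x)$, and we use this definition throughout.

Now let $\mathcal A$ be any algorithm, and let $r_m$ be its expected generalization error on $m$ independent draws from $\mathbb P$. For $m$ a constant fraction of $n$, we construct $\hat\theta$ with

$$
E\,\mathcal G(\hat\theta)\lesssim r_m+\nu^2+\nu_+^2\log n+1/n. \tag{2}
$$

The remainder $\nu^2$ never exceeds the last term of (1). Its part $\nu_+^2\le\nu^2$ vanishes when the outcome model, averaged over $X$, has a bounded density relative to $\mathbb P$.

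**Contributions.** We introduce SignedGen (Sec. 3) and apply it to the three frameworks of LF and to two statistical divergences (Sec. 4). We prove (2) and show that SignedGen also retains (1) (Sec. 5.2). We deduce a converse to LF's comparison of oracle and factual minimax risks (Sec. 5.3). Finally, we show that our one new condition on the loss cannot be dropped, and that exponentially many calls to $\mathcal A$ are necessary (Sec. 5.4).

## 2 Related work and motivation

Existing doubly robust generators modify a training objective by augmented inverse probability weighting (AIPW; Robins et al., 1994). This strategy has been used for density estimation (Kennedy et al., 2023), conditional generation (Melnychuk & Feuerriegel, 2025), general interventions (Kim et al., 2026), time-varying treatments (Garriga et al., 2026), and flows started from observed outcomes (Dance et al., 2026; Guan et al., 2026). The last two works measure outcome-model error in Wasserstein distance, so their remainders are not comparable to ours.

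These guarantees concern the modified objective. Foster & Syrgkanis (2023) and LF do allow a generic learner, but they require it to perform well on that objective. Good performance on draws from $\mathbb P$ does not imply this, and an algorithm that takes a dataset as input may have no objective to modify.

Black-box reductions are familiar in robust learning. Hopkins et al. (2022) and Ben-David et al. (2023) run a learner on many versions of a sample and then select among the outputs. We follow this plan. Their lists have logarithmic size growing with the learner's sample size, so selection can cost a power of the target accuracy. To preserve rates, we need a good candidate among roughly the first $\exp\{O(1+n\nu^2)\}$.

Several of our tools are borrowed. Doubly robust U-statistics of fixed order appear in Rotnitzky et al. (2006) and Mao (2018); ours have order proportional to $n$. The selection rule follows Baraud & Birgé (2018) and Baraud (2021), with the tests of Devroye & Lugosi (2001) and Suresh (2021). The sparse correction is a form of Maurey's sampling argument. Bounding the index of a good random draw by a relative entropy is an idea from Harsha et al. (2010).

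## 3 Proposed approach

All spaces are standard Borel and all maps are assumed measurable. We write $\mu f=\int f\,d\mu$. The nuisances $(\alpha,Q)$ and a fallback hypothesis $\vartheta_1$ are computed from an independent auxiliary sample, on which we condition.

A *framework* consists of a hypothesis space $\Theta$, an error $\mathcal E:\Theta\to[0,\infty)$ that depends on $\mathbb P$, and three known objects:

- tests $f_{\theta\theta'}=-f_{\theta'\theta}:\mathcal Y\to\mathbb R$, which tend to be positive when $\theta'$ is the better hypothesis;
- an encoder $\iota$, which represents a hypothesis as a Euclidean-valued function on a space $\Omega$;
- a decoder $\Gamma$, which maps such functions back to $\Theta$.

The starting point is the AIPW signed measure

$$
T_Z=A\alpha(X)(\delta_Y-Q_X)+Q_X .
$$

It has total mass one, and its mean is $\mathbb P$ if either nuisance is correct. A signed measure cannot be passed to an algorithm as a data point. However, the algorithm's encoded output can be integrated against one, separately in each argument. SignedGen does this after randomly perturbing the measures. Its constants are specified in Sec. 5.

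> **Algorithm 1 (SignedGen).**
>
> **Require:** data $Z_1,\dots,Z_n$; a possibly randomized algorithm $\mathcal A:\mathcal Y^m\to\Theta$; an integer $K$ with $4Km\le n$.
>
> 1. **Blocking.** Draw the seed of $\mathcal A$ once. From the first $\lfloor n/2\rfloor$ observations, form $m$ blocks, each of $K$ pairs $(Z,Z')$, using no observation twice.
>
> 2. **Candidates.** For $j=2,\dots,\lceil e^n\rceil$, do the following with fresh randomness. For each pair, independently draw $g\sim N(0,1)$ and a Poisson process $\mathcal N$ with intensity $n^{-1}Q_X\otimes\mathrm{Unif}\{\pm1/k:1\le k\le n^2\}$, and set
> $$\zeta=T_Z+gA(\delta_Y-Q_{X'})+\sum_{(y,w)\in\mathcal N}w(\delta_y-Q_{X'}).$$
> Let $\mu_i$ be the average of $\zeta$ over block $i$. Set $\vartheta_j=\Gamma(\hat h)$, where
> $$\hat h=\int\iota\big(\mathcal A(y_1,\dots,y_m)\big)\,\mu_1(dy_1)\cdots\mu_m(dy_m).$$
>
> 3. **Selection.** Let $D_{ij}$ be the average of $T_Zf_{\vartheta_i\vartheta_j}$ over the last $n'=\lceil n/2\rceil$ observations, and let $p_j=B\{40C^2\Lambda\log(2j)/n'\}^\gamma$.
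>
> **Return** $\hat\theta=\vartheta_i$, where $i$ minimizes $\max_j(D_{ij}-p_j)+p_i$.

The integral defining $\hat h$ is taken pointwise on $\Omega$.

## 4 Examples of frameworks

In the first two examples, $\mathcal E=\mathcal G$ is the generalization error of a loss $\ell$. The test is $\ell(\theta,\cdot)-\ell(\theta',\cdot)$, truncated to $[-B,B]$.

**Example 1 (Diffusion models and flow matching).** Let $\Theta$ contain all vector fields satisfying a given bound $\|\theta(y,t)\|_2\le\varrho(t)$. It includes every neural network that obeys the bound, whatever its size. The encoder is the identity, and the decoder projects pointwise onto the ball of radius $\varrho(t)$.

**Example 2 (Autoregressive language models).** Outcomes are token sequences of length at most $d$, and $\ell$ is the cross-entropy, so $\mathcal G$ is the Kullback–Leibler divergence. Let $\Theta$ contain all models that give each admissible next token probability at least $\delta$. Suppose the nonzero next-token probabilities of $\mathbb P$ are also at least $\delta$. The encoder takes square roots of next-token probabilities. At each prefix, the decoder picks the nearest permitted vector of square roots.

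**Example 3 (Hellinger distance and total variation).** Let $\Theta$ be any set of densities relative to a known $\sigma$-finite measure that dominates $\mathbb P$. No loss is needed. For $\mathcal E(\theta)=H^2(\mathbb P,\theta)$, where $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, take

$$
f_{\theta\theta'}=8\,\frac{\theta'-\theta}{\theta'+\theta},\qquad \iota(\theta)=\sqrt\theta,
$$

with $0/0=0$. For $\mathcal E(\theta)=\mathrm{TV}(\mathbb P,\theta)$, let $u=\frac12\operatorname{sign}(\theta'-\theta)$ and take

$$
f_{\theta\theta'}=2u-\int u\,(\theta+\theta'),\qquad \iota(\theta)(y,t)=2^{-1/2}\,1\{0<t<\theta(y)\}.
$$

In both cases, $\Gamma(h)$ minimizes $\|\iota(\theta)-h\|_{L^2}$ over $\Theta$ up to an error of $n^{-1/2}$.

## 5 Theoretical guarantees

### 5.1 Overview

Two conditions concern the nuisances.

**C1)** *Strong positivity:* $\alpha$ and $\alpha_P$ take values in $[1,C]$.

**C2)** *Stable outcome model:* for some $\Lambda\ge1$ and all bounded $f$, $\int(Q_xf)^2P_X(dx)\le\Lambda\,\mathbb Pf^2$.

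Let $\bar Q=\int Q_x\,P_X(dx)$, which is absolutely continuous relative to $\mathbb P$ by C2. Conditioning on $X$ gives

$$
E[T_Zf]-\mathbb Pf=\int\Big(\frac{\alpha}{\alpha_P}-1\Big)(x)\,(P_x-Q_x)f\;P_X(dx)=\mathbb P(bf), \tag{3}
$$

where the last equality defines the relative bias $b$. Our remainders are

$$
\nu^2=\mathbb Pb^2,\qquad \nu_+^2=\mathbb P\big[b^2\,1\{|b|>2C\Lambda\}\big].
$$

**Lemma 1 (Double robustness).** *Suppose C1.*

*(a) If $d_\Psi^2\le\Lambda-1$, then C2 holds and*
$$\nu^2\le\int(\alpha-\alpha_P)^2\,\chi^2(Q_x\|P_x)\,dP_X\le\|\alpha-\alpha_P\|^2_{L^2(P_X)}d_\Psi^2 .$$

*(b) If $\bar Q\le\Lambda\mathbb P$, then C2 holds, $\nu_+=0$, and*
$$\nu^2\le4\Lambda\int(\alpha-\alpha_P)^2\,H^2(Q_x,P_x)\,dP_X .$$

Part (a) is the setting of (1). Part (b) allows $Q_x$ and $P_x$ to be mutually singular, in which case $d_\Psi=\infty$. In both parts the two errors are multiplied before they are averaged. Hence $\nu=0$ if one nuisance is correct at each $x$, even if which one varies with $x$.

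Two further conditions concern the framework.

**C3)** *Testable error:* there are $a,B\ge1$ and $\beta\in\{0,1\}$ such that, for all $\theta,\theta'\in\Theta$, we have $\mathcal E(\theta)\le B$, $|f_{\theta\theta'}|\le B$,
$$\mathbb Pf_{\theta\theta'}\ge\mathcal E(\theta)-a\,\mathcal E(\theta'),\qquad \mathbb Pf_{\theta\theta'}^2\le B^{2-\beta}\{\mathcal E(\theta)+\mathcal E(\theta')\}^\beta .$$
We put $\gamma=1/(2-\beta)$.

**C4)** *Hilbertian error:* there are $\kappa\ge1$, a $\sigma$-finite measure $\omega$ on $\Omega$, and $h_{\mathbb P}\in L^2(\omega)$ such that, for all $\theta\in\Theta$ and $h\in L^2(\omega)$,
$$\|\iota(\theta)-h_{\mathbb P}\|_\omega^2\le\kappa\,\mathcal E(\theta),\qquad \mathcal E(\Gamma h)\le\kappa\Big\{\|h-h_{\mathbb P}\|_\omega^2+\inf_\Theta\mathcal E+B/n\Big\}.$$

Neither $\omega$ nor $h_{\mathbb P}$ needs to be known. LF's bounded-loss and curvature conditions state that, for a risk minimizer $\theta_{\mathbb P}$ and all $\theta\in\Theta$,

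$$
\|\ell(\theta,\cdot)-\ell(\theta_{\mathbb P},\cdot)\|_{L^\infty(\mathbb P)}\le B_0,\qquad \|\ell(\theta,\cdot)-\ell(\theta_{\mathbb P},\cdot)\|_{L^2(\mathbb P)}^2\le B_0\,\mathcal G(\theta), \tag{4}
$$

where we may take $B_0\ge1$. They imply C3 with $a=\beta=1$ and $B=2B_0$. Condition C4 is new, and it places no limit on the size of $\Theta$. Appx. A verifies the following values.

| Framework | $\gamma$ | $a$ | $B$ | $\kappa$ |
|---|---|---|---|---|
| Diffusion or flow matching, under (4) | 1 | 1 | $2B_0$ | 2 |
| Autoregressive model | 1 | 1 | $4+2d\log(1/\delta)$ | $10+5\log(1/\delta)$ |
| Squared Hellinger distance | 1 | 42 | 640 | 6 |
| Total variation | 1/2 | 3 | 2 | 6 |

The analysis has three steps.

1. Averaging a constant number of AIPW measures makes them less variable than one draw from $\mathbb P$, for every test function. This comparison survives taking $m$-fold products, so it applies to any $\mathcal A$.
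2. Under a suitable change in the law of the perturbations, they cancel the bias $b$. This change has relative entropy of order $1+n\nu^2+n\nu_+^2\log n$, so a good candidate appears early in the list.
3. Selection costs only the logarithm of that candidate's index, divided by $n$.

### 5.2 Generalization bounds for SignedGen

Let $r_m=E\,\mathcal E\{\mathcal A(Y_1^\star,\dots,Y_m^\star)\}$, where the $Y_i^\star$ are independent draws from $\mathbb P$.

**Theorem 1 (SignedGen generalization bound).** *There is a constant $c$, depending only on $C$ and $\Lambda$, for which the following hold.*

*(a) Suppose C1–C4, $K\ge144C^4\Lambda^3$ and $4Km\le n$. Then, for every algorithm $\mathcal A$,*

$$
E\,\mathcal E(\hat\theta)\le64a\kappa^2\Big(r_m+\frac Bn\Big)+cB\Big\{\nu^2+\frac{Km\log n}{n}\,\nu_+^2+\frac1n\Big\}^{\gamma}. \tag{5}
$$

*(b) Suppose only C1–C3. For each $s>0$, w.p. at least $1-e^{-s}$,*
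$$\mathcal E(\hat\theta)\le8a\,\mathcal E(\vartheta_1)+cB\{\nu^2+(1+s)/n\}^\gamma .$$

Part (a) involves the risk of $\mathcal A$ only at the true $\mathbb P$. Any benefit that $\mathcal A$ draws from pretraining, implicit regularization or unknown structure in $\mathbb P$ therefore carries over. SignedGen does not need to know $r_m$ or $\nu$. The logarithm disappears if $\bar Q\le\Lambda\mathbb P$ or if $Km\le n/\log n$.

Part (b) shows that nothing is lost relative to (1). Run DoubleGen on an auxiliary sample of size $n$, use its output as $\vartheta_1$, and reuse one of its nuisance fits. By Lem. 1(a), $\hat\theta$ then satisfies (1) under LF's conditions, with or without C4.

For autoregressive models, LF's constants are exponential in the sequence length $d$. Those in (5) are linear in $d$ for the Kullback–Leibler divergence. For Hellinger distance they are free of $d$, and no lower bound on token probabilities is needed.

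A high-probability form of (5) follows by repetition. For $s\ge1$, run SignedGen on $\lceil s\rceil$ independent samples of size $n$, and apply Step 3 to the outputs with $\lceil s\rceil n$ further observations. By Markov's inequality and Lem. S1, the result has error at most a constant times the right side of (5), w.p. at least $1-2e^{-s}$.

### 5.3 Minimax optimality

LF's Thm. 2 bounds the factual minimax risk below by the oracle minimax risk. We obtain the reverse comparison for every dominated model.

Let $\mathcal P^\star$ be any set of laws dominated by a $\sigma$-finite measure, and let procedures return densities relative to that measure. Let $\mathcal M$ be a set of factual laws whose counterfactual laws lie in $\mathcal P^\star$. Suppose that $\mathcal M$ contains a randomized trial for each $\mathbb P\in\mathcal P^\star$. By this we mean that $(X,A)$ has one fixed law and is independent of $Y^\star$, and $Y$ is a fixed constant when $A=0$.

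Take the error to be $H^2$, with $\gamma=1$, or $\mathrm{TV}$, with $\gamma=1/2$. Write $M_n^\star$ for the minimax risk over $\mathcal P^\star$ from $n$ counterfactuals, and $M_n$ for the minimax risk over $\mathcal M$ from $n$ factual observations.

**Theorem 2 (Oracle equivalence).** *Suppose there are nuisance estimators based on $n$ observations that, for all $P\in\mathcal M$, satisfy C1 and C2 almost surely and have $E(\nu^2+\nu_+^2\log n)\le\varepsilon_n^2$. Let $K=\lceil144C^4\Lambda^3\rceil$ and $n\ge4K$. Then*

$$
M_{2n}^\star\le M_{2n}\lesssim M^\star_{\lfloor n/(4K)\rfloor}+(\varepsilon_n^2+1/n)^\gamma ,
$$

*with a constant depending only on $C$ and $\Lambda$.*

Thus any polynomial oracle rate, with or without logarithmic factors, is also the factual rate whenever it dominates the last term.

**Example 3 (cont.).** Over the Besov balls of smoothness $\sigma$ on $[-1,1]^d$ considered by LF, the oracle rate in total variation is the classical $n^{-\sigma/(2\sigma+d)}$. Projection estimators attain it, and Oko et al. (2023, Prop. D.4) give the lower bound. By Thm. 2, this is the exact factual rate when $\varepsilon_n\lesssim n^{-\sigma/(2\sigma+d)}$. In comparison, LF's Thm. 3 has an extra factor $\log^{17/2}n$ and requires a density that is bounded below and smooth near the boundary. Our generator need not be a diffusion model, however.

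The theorem also applies when the entropy is infinite. Mixtures of $k$ Gaussians in $\mathbb R^d$ with unrestricted parameters can be learned to total variation $\varepsilon$ from $kd^2/\varepsilon^2$ samples, up to logarithms (Ashtiani et al., 2020). Under the conditions of Thm. 2, their factual risk is therefore at most of order $(kd^2/n)^{1/2}+\varepsilon_n$, up to logarithms in the first term.

### 5.4 Limits of black-box debiasing

Both obstacles below arise even when AIPW has no bias.

**Proposition 1.** *Let $n\ge4$ and $1\le m\le n$. Each statement holds for some prior on problems that share the same $(\alpha,Q)$ and satisfy $C=\Lambda=2$ and $\nu=0$. Risks are averaged over the prior.*

*(a) There is a problem-dependent black box $\mathcal A$ with total variation risk $r_m\le1/n+e^{-m/1152}$, such that every procedure using $n$ factual observations and at most $q$ calls to $\mathcal A$ has risk at least $1/8-2/n-qe^{-m/1152}$.*

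*(b) There are a loss satisfying (4) with an absolute constant and a known algorithm with $r_m\lesssim1/n$, such that every $\Theta$-valued procedure using $n$ factual observations has $E\,\mathcal G\gtrsim m\,n^{-3/2}/\log n$.*

By (a), no black-box method can achieve (5) by training on a few resampled or imputed datasets. By (b), with $m$ proportional to $n$, no method at all can achieve (5) under C1–C3 alone.

## 6 Discussion of implications and extensions

**Missing outcomes.** The proofs use only (3) and the identity $\mathbb P=\int P_x\,dP_X$. They therefore apply when $A$ indicates that an outcome missing at random was observed.

**Computation.** SignedGen shows what is statistically possible, and we do not propose it as a training method. By Prop. 1(a), an efficient substitute must use some property of $\mathcal A$ beyond its risk.

**Remaining gaps.** We do not know whether the logarithm multiplying $\nu_+^2$ is necessary, and we have not optimized the dependence on $C$ and $\Lambda$. For flow matching, (5) controls the velocity error. Converting this to a Wasserstein bound as in LF requires a Lipschitz bound on the field, which our decoder does not preserve.

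# Appendices

## A Verifying the conditions

### A.1 Proof of Lem. 1

By C1, $|\alpha/\alpha_P-1|\le|\alpha-\alpha_P|\le C$. With $\lambda=d\bar Q/d\mathbb P$, (3) therefore gives

$$
|b|\le C(1+\lambda). \tag{S1}
$$

(a) Cauchy–Schwarz gives
$$\{(P_x-Q_x)f\}^2\le\chi^2(Q_x\|P_x)\,P_xf^2,\qquad (Q_xf)^2\le\{1+\chi^2(Q_x\|P_x)\}\,P_xf^2.$$
The second inequality yields C2. Insert the first into (3), apply Cauchy–Schwarz in $x$, and take the supremum over bounded $f$ with $\mathbb Pf^2\le1$. This gives the bound on $\nu$.

(b) Jensen's inequality yields C2, and (S1) yields $\nu_+=0$. Cauchy–Schwarz gives
$$\{(P_x-Q_x)f\}^2\le2H^2(Q_x,P_x)\,(P_x+Q_x)f^2.$$
Since $2(\mathbb P+\bar Q)f^2\le4\Lambda\mathbb Pf^2$, the argument in (a) completes the proof. ∎

### A.2 Conditions C3 and C4 in the examples

We will use that, if $v$ is within $\epsilon$ of being a nearest point to $h$ in a set $S$, then

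$$
\|v-h_{\mathbb P}\|\le\operatorname{dist}(h_{\mathbb P},S)+2\|h-h_{\mathbb P}\|+\epsilon. \tag{S2}
$$

**Example 1.** Both losses are least-squares losses, so $\mathcal G(\theta)=\|\theta-\theta_{\mathbb P}\|_\omega^2$. Here $\theta_{\mathbb P}$ is the true field and $\omega(dy,dt)=\mathbb P_t(dy)\,dt$, with $\mathbb P_t$ the law of the noised outcome. Whatever $\omega$ is, $\Gamma$ is the projection onto the convex set $\Theta$ in $L^2(\omega)$, and so is 1-Lipschitz. Hence $\mathcal G(\Gamma h)\le2\|h-\theta_{\mathbb P}\|_\omega^2+2\inf_\Theta\mathcal G$.

**Example 2.** Let $u$ be the log likelihood ratio of $\mathbb P$ to the model $\theta$, and let $U=d\log(1/\delta)$. Then $|u|\le U$, $\mathbb P$-almost surely. Since $\mathbb Pe^{-u}\le1$ and $e^{-u}-1+u\ge u^2/(2+U)$ for $u\le U$, we have $\mathbb Pu^2\le(2+U)\mathcal G(\theta)$. This is (4) with $B_0=2+U$.

Let $\omega$ give each prefix its probability under $\mathbb P$, and let $h_{\mathbb P}$ be the square root of the true next-token probabilities. If $p/q\le1/\delta$, then
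$$H^2(p,q)\le\mathrm{KL}(p\|q)\le\{2+\log(1/\delta)\}H^2(p,q)$$
(Birgé & Massart, 1998). Apply this and (S2), with $\epsilon=0$, at each prefix. Summing by the chain rule gives C4 with $\kappa=5\{2+\log(1/\delta)\}$.

**Example 3.** With $h_{\mathbb P}$ the encoding of the true density, $\mathcal E(\theta)=\|\iota(\theta)-h_{\mathbb P}\|^2$ in both cases. So (S2) gives C4 with $\kappa=6$. For C3, abbreviate $\mathcal E=\mathcal E(\theta)$ and $\mathcal E'=\mathcal E(\theta')$.

For total variation, $u$ has oscillation at most one, so $\mathbb Pu\ge\int u\theta'-\mathcal E'$. Hence $\mathbb Pf_{\theta\theta'}\ge\mathrm{TV}(\theta,\theta')-2\mathcal E'\ge\mathcal E-3\mathcal E'$. Also $|f_{\theta\theta'}|\le2$.

For Hellinger distance, let $v=f_{\theta\theta'}/8$ and $\Delta=\int(\theta'-\theta)^2/(\theta'+\theta)$. Then $\int v\theta'=\Delta/2$, $\int v^2\theta'\le\Delta$, and $H^2(\theta,\theta')\le\Delta\le2H^2(\theta,\theta')$. Write the true density as $(\sqrt{\theta'}+\xi)^2$, where $\int\xi^2=\mathcal E'$. Expanding the square gives

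$$
\mathbb Pv\ge\Delta/2-2\sqrt{\Delta\mathcal E'}-\mathcal E'\ge\Delta/4-5\mathcal E',\qquad \mathbb Pv^2\le2\Delta+2\mathcal E'.
$$

By the triangle inequality, $\mathcal E/2-\mathcal E'\le\Delta\le4(\mathcal E+\mathcal E')$. This gives $a=42$ and $B=640$.

## B Proof of the generalization bound (Thm. 1)

Dividing $\mathcal E$ and the tests by $B$, and the encodings by $\sqrt B$, we may assume $B=1$. We may also assume $\nu\le1$, since otherwise the theorem is trivial. Write $\|f\|$ for the $L^2(\mathbb P)$ norm.

For bounded $f$, we have $E[A\alpha_P(X)f(Y)]=\mathbb Pf$ and $E[Af^2(Y)]\le\|f\|^2$. Since $T_Zf=A\alpha f(Y)+(1-A\alpha)Q_Xf$, C1 and C2 give

$$
E(T_Zf)^2\le V\|f\|^2,\qquad V:=4C^2\Lambda. \tag{S3}
$$

### B.1 Selection

**Lemma S1 (Doubly robust selection).** *Suppose C1–C3, and fix a finite list $(\vartheta_j)$ independent of the $n'$ selection observations. For $s>0$, let $z=\nu^{2\gamma}+(5Vs/n')^\gamma$. Then, w.p. at least $1-e^{-s}$,*

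$$
\mathcal E(\hat\theta)\le\min_k\{8a\,\mathcal E(\vartheta_k)+8p_k\}+4z .
$$

*Proof.* Write $\mathcal E_j=\mathcal E(\vartheta_j)$. Fix $i,j$, and put $f=f_{\vartheta_i\vartheta_j}$ and $x=s+2\log(2i)+2\log(2j)$. We have $|T_Zf|\le3C$ and, by (3), $|E\,T_Zf-\mathbb Pf|\le\nu\|f\|$.

If $\beta=1$, Bernstein's inequality and (S3) show that, w.p. at least $1-e^{-x}$,

$$
D_{ij}\ge\mathbb Pf-\|f\|\big(\nu+\sqrt{2Vx/n'}\big)-2Cx/n'\ge\mathbb Pf-\tfrac12\|f\|^2-\nu^2-5Vx/n'.
$$

If $\beta=0$, Hoeffding's inequality gives $D_{ij}\ge\mathbb Pf-\nu-\sqrt{5Vx/n'}$ with the same probability. The failure probabilities sum over $(i,j)$ to at most $e^{-s}$. By C3 and subadditivity of $t\mapsto t^\gamma$, it follows in both cases that, w.p. at least $1-e^{-s}$,

$$
D_{ij}\ge\tfrac12\mathcal E_i-2a\mathcal E_j-p_i-p_j-z\quad\text{for all }i,j.
$$

Fix $k$. Because $D_{kj}=-D_{jk}$, the criterion in Step 3 is at most $2a\mathcal E_k+2p_k+z$ at $k$. At the selected index $i$, it is at least
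$$D_{ik}-p_k+p_i\ge\tfrac12\mathcal E_i-2a\mathcal E_k-2p_k-z.$$
Comparing the two bounds gives the result. ∎

### B.2 Perturbations that cancel the bias

Choose finite versions of $b$ and $\lambda$ that satisfy (S1) everywhere. Write $b=b_1+b_2+b_3$, where

$$
b_1=b\,1\{|b|\le2C\Lambda\},\qquad b_2=b\,1\{2C\Lambda<|b|\le n^2\}.
$$

Let $\varphi=b_2/\lambda$, with $0/0=0$, and let $k=\max(1,\lceil|b_2|\rceil)\le n^2$. Where $b_2\ne0$, (S1) gives $\lambda\ge|b|/(2C)$. Hence $|\varphi|\le2C$.

Given the data, define the *tilted law* of the perturbations as follows. Independently for each pair, and independently of each other:

- $g\sim N(-A\alpha_P(X)b_1(Y),\,1)$;
- $\mathcal N$ is a Poisson process whose locations have intensity $k(y)|\varphi(y)|Q_X(dy)$, and a point at $y$ has weight $w=-\operatorname{sign}(\varphi(y))/k(y)$.

This law is used only in the analysis. Let $\tilde E$ denote expectation when the data have their true law and the perturbations are tilted. Let $\mathcal K$ be the relative entropy of the tilted law with respect to the law in Step 2, conditional on the data.

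**Lemma S2 (Cost of tilting).** *Under C1 and C2,*
$$E\,\mathcal K\le Km\big\{C\nu^2/2+2\nu_+^2\log(4Cn^5)+1/n\big\}.$$

*Proof.* Relative entropy adds over the $Km$ pairs. For one pair, the Gaussian contributes $\frac12E[A\alpha_P^2b_1^2]\le C\nu^2/2$ in expectation.

Poisson processes with finite intensities $\tilde\pi\ll\pi$ have relative entropy $\int\log(d\tilde\pi/d\pi)\,d\tilde\pi-\tilde\pi1+\pi1$. Here $\pi1=1/n$ and $d\tilde\pi/d\pi\le2n^3k|\varphi|\le4Cn^5$. Finally, $E[\tilde\pi1]=\bar Q(k|\varphi|)=\mathbb P(k|b_2|)\le2\nu_+^2$. ∎

**Lemma S3 (One block is as good as one counterfactual).** *Suppose C1, C2 and $K\ge144C^4\Lambda^3$. There is a nonnegative measure $\mathbb S$ of mass at most $4m/n^4$ such that, for all bounded $f$,*
$$\tilde E(\mu_1f)^2\le(1+1/m)\,(\mathbb P+\mathbb S)f^2 .$$

*Proof.* For one pair, let $Rf=gAf(Y)+\sum_{(y,w)\in\mathcal N}wf(y)$. Then

$$
\zeta f=T_Zf+Rf-(R1)\,Q_{X'}f,\qquad \zeta1=1,
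$$

and $X'$ is independent of $(Z,R)$.

*Mean.* Given the data, the Poisson sum in $Rf$ has mean $-Q_X(\varphi f)$. Since $\bar Q(\varphi f)=\mathbb P(b_2f)$, we get $\tilde E\,Rf=-\mathbb P\{(b_1+b_2)f\}$. Combining this with (3) and $\mathbb Pb=0$ gives

$$
\tilde E\,\zeta f=\mathbb Pf+\epsilon f,\qquad \epsilon:=b_3\mathbb P-(\mathbb Pb_3)\bar Q .
$$

The signed measure $\epsilon$ has total variation $\eta:=|\epsilon|(\mathcal Y)\le2\mathbb P|b_3|\le2\nu^2/n^2\le2/n^2$.

*Variance.* The conditional mean of $g$ is at most $2C^2\Lambda$ in absolute value, so
$$\tilde E\{gAf(Y)\}^2\le(1+4C^4\Lambda^2)\|f\|^2.$$
By C2 and $|b_2|\le k$, the Poisson sum has second moment

$$
\bar Q(|\varphi|f^2/k)+E\{Q_X(\varphi f)\}^2\le(1+4C^2\Lambda)\|f\|^2 .
$$

Thus $\{\tilde E(Rf)^2\}^{1/2}\le5C^2\Lambda\|f\|$. By (S3), C2 and the independence of $X'$,

$$
\{\tilde E(\zeta f)^2\}^{1/2}\le\big(2C\Lambda^{1/2}+5C^2\Lambda+5C^2\Lambda^{3/2}\big)\|f\|\le K^{1/2}\|f\|.
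$$

Apply this to $f-\mathbb Pf$. Since $\zeta1=1$, the tilted variance of $\zeta f$ is at most $K\operatorname{Var}_{\mathbb P}f$. Averaging $K$ independent copies gives

$$
\tilde E(\mu_1f)^2\le(\mathbb Pf+\epsilon f)^2+\operatorname{Var}_{\mathbb P}f\le(1+1/m)\,\mathbb Pf^2+(1+m)(\epsilon f)^2 .
$$

Since $(\epsilon f)^2\le\eta\,|\epsilon|f^2$, we can take $\mathbb S=m\eta|\epsilon|$. ∎

**Lemma S4 (Products).** *Let $\mu_1,\dots,\mu_m$ be independent random finite signed measures. Suppose a finite measure $\mathbb M$ satisfies $E(\mu_if)^2\le\mathbb Mf^2$ for all $i$ and all bounded $f$. Then, for every bounded map $F$ from $\mathcal Y^m$ to a separable Hilbert space,*
$$E\Big\|\int F\,d\mu_1\cdots d\mu_m\Big\|^2\le\int\|F\|^2\,d\mathbb M^{\otimes m}.$$

*Proof.* For $m=1$, expand $F$ in an orthonormal basis and sum the scalar inequalities. For $m>1$, condition on $\mu_1,\dots,\mu_{m-1}$. The function $G(y)=\int F(\cdot,y)\,d\mu_1\cdots d\mu_{m-1}$ is then fixed and bounded, so the left side is at most $\int E\|G(y)\|^2\,\mathbb M(dy)$. Apply the induction hypothesis for each $y$. ∎

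### B.3 Proof of Thm. 1

Part (b) is Lem. S1 with $k=1$. We prove (a) in three steps.

*A tilted candidate is accurate.* Fix the seed, and let $F=\iota\circ\mathcal A-h_{\mathbb P}$. By C4, $\|F\|_\omega^2\le\kappa\,\mathcal E\circ\mathcal A\le\kappa$. By Fubini's theorem, the pointwise integral in Step 2 agrees $\omega$-almost everywhere with the integral in $L^2(\omega)$. Each $\mu_i$ has total mass one, so

$$
\hat h-h_{\mathbb P}=\int F\,d\mu_1\cdots d\mu_m .
$$

The blocks are independent and identically distributed under $\tilde E$. The nonnegative measure $(\mathbb P+\mathbb S)^{\otimes m}-\mathbb P^{\otimes m}$ has mass at most $\exp(4m^2/n^4)-1\le1/n$. Applying Lems. S3 and S4, and then averaging over the seed, gives

$$
\tilde E\|\hat h-h_{\mathbb P}\|_\omega^2\le e\kappa(r_m+1/n).
$$

Let $\mathcal D$ consist of the seed and the first half of the data, and let $\rho=\tilde E[\mathcal E(\Gamma\hat h)\mid\mathcal D]$. By C4 and $\inf_\Theta\mathcal E\le r_m$,

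$$
E\rho\le4\kappa^2(r_m+1/n). \tag{S4}
$$

*An accurate candidate appears early.* Condition on $\mathcal D$. By Markov's inequality, the event $\{\mathcal E(\Gamma\hat h)\le2\rho\}$ has tilted probability at least $1/2$. Let $q$ be its probability under the law in Step 2. The data-processing inequality gives $\mathcal K\ge\frac12\log(1/q)-\log2$.

Extend the candidates to an infinite sequence, and let $J\ge2$ be the first index at which this event occurs. Then $J-1$ is geometric, so $E[J\mid\mathcal D]\le2/q$. By Jensen's inequality,

$$
E[\log(2J)\mid\mathcal D]\le\log(4/q)\le2\mathcal K+\log16 .
$$

Using Lem. S2, $4Km\le n$ and Jensen's inequality again,

$$
E\,p_J\lesssim\Big\{\nu^2+\frac{Km\log n}{n}\,\nu_+^2+\frac1n\Big\}^\gamma, \tag{S5}
$$

with a constant depending only on $C$ and $\Lambda$.

*Selection does nearly as well.* Condition on $\mathcal D$ and all the candidates. If $J\le\lceil e^n\rceil$, integrating the tail bound of Lem. S1 shows that the conditional expectation of $\mathcal E(\hat\theta)$ is at most

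$$
16a\rho+8p_J+4\nu^{2\gamma}+4(5V/n')^\gamma .
$$

If $J>\lceil e^n\rceil$, the same bound holds because $p_J\ge1\ge\mathcal E(\hat\theta)$. Taking expectations and inserting (S4) and (S5) proves (5). ∎

## C Proof of oracle equivalence (Thm. 2)

Given counterfactuals, one can simulate the randomized trial without knowing $\mathbb P$. Every factual procedure thus yields an oracle procedure whose worst-case risk is no larger. This proves the first inequality.

For the second, fit the nuisances on $n$ observations and run SignedGen on the other $n$. Use Example 3, with $\Theta$ the set of all densities and $m=\lfloor n/(4K)\rfloor$. Choose $\mathcal A$ to have worst-case risk at most $M_m^\star+1/n$. Averaging (5) over the nuisances, by Jensen's inequality, gives the result. ∎

## D Proof of the limits (Prop. 1)

**Common construction.** Let $L=n^3$. Under the prior, $v_1,\dots,v_L$ are independent and equal $0,1,-1$ with probabilities $1/2,1/4,1/4$. Given these values, define a problem as follows.

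- $X=(I,W)$, where $I$ is uniform on $\{1,\dots,L\}$ and $W$, specified below, is independent of $I$.
- $P(A=1\mid X)$ equals $1$ if $v_I=0$, and $1/2$ otherwise.
- $Y^\star=(X,U)$, where $U\in\{\pm1\}$ has mean $v_I/2$ given $(X,A)$. When $A=0$, we set $Y=(X,1)$.

Take $\alpha\equiv2$ and $Q_x=\delta_x\otimes\mathrm{Unif}\{\pm1\}$. Then $Q_x\le2P_x$, and at every $x$ one of the nuisances is correct. Hence $C=\Lambda=2$ and $\nu=0$.

For a sequence $S=((i_k,u_k))_{k\le m}$ with distinct indices, let $t(S)=m^{-1}\sum_kv_{i_k}u_k$. A sample of size at most $n$ has distinct indices w.p. at least $1-1/n$. On that event, we have the following two facts.

(i) For a counterfactual sample, the terms of $t(S)$ are independent, lie in $[-1,1]$ and have mean $1/4$, when averaged over the prior.

(ii) Given a factual sample without its $W$'s, the $v_i$ are independent with means at most $1/6$ in absolute value. Indeed, the mean is zero for an unobserved or untreated index. For a treated index with sign $U$, Bayes' rule gives $v_i=0,U,-U$ the probabilities $2/3,1/4,1/12$.

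**Part (a).** Let $W$ be constant. Let $\mathcal A$ return $\mathbb P$ if its input has distinct indices and $t(S)\ge5/24$, and the uniform law otherwise. Fact (i) and Hoeffding's inequality give the bound on $r_m$.

Given a procedure, consider the modified run in which every call returns the uniform law. Its queries depend only on the data and its own randomness. If the factual indices are distinct, then by (ii) and Hoeffding's inequality each query would make $\mathcal A$ return $\mathbb P$ with conditional probability at most $e^{-m/1152}$. The true and modified runs thus agree except with probability $1/n+qe^{-m/1152}$.

The modified run has no information on $v_i$ at the $L-n$ or more unobserved indices. Since $\mathbb P\{(i,\pm1)\}=1/(2L)\pm v_i/(4L)$, each such index contributes at least $1/(8L)$ to its expected total variation error. That error is therefore at least $(L-n)/(8L)\ge1/8-1/n$. The claim follows because $\mathrm{TV}\le1$.

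**Part (b).** Let $\eta=n^{-1/2}$ and $\varepsilon=c_0(n\log n)^{-1/2}$, where $c_0\le1$ is a small absolute constant. The prior also draws $j^\star$ uniformly from $\{1,\dots,4^n\}$, independently of the $v_i$. Let $W$ have independent coordinates $G_i\sim N(\varepsilon v_i,1)$ for $i\le L$ and $G_j'\in\{0,1\}$ for $j\le4^n$. Each $G_j'$ is a fair coin, except that $G'_{j^\star}=0$.

Let $\Theta$ consist of the sequences $S$ and the integers $j\le4^n$, with losses

$$
\ell(S,y)=\eta\Big\{1-e^{1/2}\cos\Big(m^{-1/2}\sum_ku_kG_{i_k}-\varepsilon\sqrt m/4\Big)\Big\},\qquad \ell(j,y)=\eta G_j'-\eta^2 .
$$

Since $E\cos N(x,1)=e^{-1/2}\cos x$, the risk minimizer is $j^\star$, and

$$
\mathcal G(S)=\eta^2+\eta\big[1-\cos\{\varepsilon\sqrt m\,(t(S)-1/4)\}\big],\qquad \mathcal G(j)=\eta/2\quad(j\ne j^\star).
$$

All losses are bounded by $3\eta$, and $\mathcal G\ge\eta^2$ away from $j^\star$. So (4) holds with an absolute constant.

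Let $\mathcal A$ return the indices and signs of its sample, or a fixed sequence if an index repeats. By (i), $r_m\le\eta^2+\eta\varepsilon^2/2+2\eta/n\lesssim1/n$.

Now consider a factual procedure. Let $\mathcal B$ be the event that the observed indices are distinct and that, for every $i$, the sum of the $n$ observed values of $G_i$ is at most $4\sqrt{n\log n}$ in absolute value. A Gaussian tail bound and a union bound show that $\mathcal B$ has probability at least $1-3/n$.

On $\mathcal B$, the Gaussian log likelihood ratio of $v_i=\pm1$ against $v_i=0$ is at most $5c_0$ in absolute value. By (ii), if $c_0$ is small enough, every $v_i$ then has posterior mean at most $1/5$ in absolute value. So every $S$ has $E[t(S)\mid\text{data}]\le1/5$. Jensen's inequality and the bound $1-\cos x\ge x^2/4$ for $|x|\le2$ now give

$$
E[\mathcal G(S)\mid\text{data}]\ge\eta\varepsilon^2m/1600 .
$$

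Every $j\ne j^\star$ has error at least this large. Finally, the likelihood ratio of the observed coins relative to fair coins is at most $2^n$. The procedure therefore returns $j^\star$ with probability at most $2^n/4^n$. Its risk is at least

$$
(1-3/n-2^{-n})\,\eta\varepsilon^2m/1600\gtrsim m\,n^{-3/2}/\log n .\qquad ∎
$$
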